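# The sample complexity of parity in quantum Wiener architectures with a squared-exponential readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how much training data a quantum Wiener (qWiener) reservoir needs for the parity-check task. Inputs are independent random signs, the readout is Gaussian-process regression with a squared-exponential kernel, and the error is mean-square. We show that the random network of concatenated oscillators of Benavoli and Binder, with suitable parameters, learns every parity of length at most $M$ from $e^{O(\sqrt M)}$ samples. Polynomially many oscillators and a polynomial signal-to-noise ratio suffice. We then prove that the exponent cannot be improved by redesigning the network. If the readout's regularisation is bounded below, any linear network, passive or active, learns only $O(\log^2m)$ parity lengths from $m$ samples. Under white measurement noise and a signal-to-noise ratio polynomial in $M$, learning most lengths up to $M$ takes $e^{\Omega(\sqrt M)}$ samples for all readout hyperparameters, exact interpolation included. For dissipative networks, the lower bounds apply to each length separately.

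## I. Introduction

In reservoir computing, a fixed dynamical system processes an input stream and only the readout is trained [2]. A linear system followed by a static nonlinearity, known as a Wiener architecture, can approximate any fading-memory map [3]. Networks of quantum oscillators are a natural platform for its linear part [4].

Benavoli and Binder [1] studied such qWiener architectures with a Gaussian-process (GP) readout. They showed that a random concatenation of oscillators, called HqW, induces a deep kernel, and proposed this kernel as a tool for assessing expressiveness. In their experiments, HqW solved short parity tasks on which an echo-state network failed. A network designed to approximate a delay line did better still.

Two questions were left unexamined:

- How does the amount of training data grow with the length of the parity?
- How much could be gained from a better linear network, given that quantum networks can realise arbitrary impulse responses [1, Theorem 3]?

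We answer both for the squared-exponential readout used in [1], with independent binary inputs and mean-square error. Our contributions are the following.

- **An upper bound.** One suitably scaled HqW network learns all parities of length at most $M$ from $e^{O(\sqrt M)}$ samples (Theorem 1). With regularisation bounded below, an ideal delay line needs $e^{\Omega(M)}$.
- **A lower bound for every network.** With regularisation bounded below, no linear network learns more than $O(\log^2m)$ lengths from $m$ samples. For dissipative networks, including the HqW limit kernel, the bound holds even if the network is tuned to a single length (Theorem 2, Corollary 1).
- **A lower bound for all hyperparameters.** Under white measurement noise, the condition on the regularisation can be dropped (Theorem 3). At polynomial signal-to-noise ratio, the best sample size for learning most lengths up to $M$ is therefore $e^{\Theta(\sqrt M)}$ (Corollary 2).

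## II. Background and preliminaries

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. All proofs are in the Appendix.

### A. Wiener architectures with a GP readout

The input is a stream of independent uniform signs, each held for one unit of time. At a sampling time, its history is $u=(u_1,u_2,\dots)$, with $u_1$ the latest symbol. The parity of length $\tau$ is
$$\chi_\tau(u)=u_1u_2\cdots u_\tau .$$

A *network* is a linear map $H$ whose columns $H_n\in\mathbb R^d$ satisfy $\sum_n|H_n|<\infty$. Its measured output is
$$y=Hu+\nu ,$$
where the noise $\nu$ is independent of the input. This covers every stable quantum linear network under homodyne detection, and every classical one. We write $\Sigma=H^\top H$. Limit kernels are included by taking $H$ with values in a Hilbert space and $\nu=0$.

The noise is *white* if $\nu\sim N(0,s^2I_d)$, independently at different sampling times. This is the vacuum noise at the output of a completely passive network; see [1, Theorem 1]. When $s>0$, we measure the signal-to-noise ratio by
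$$\rho=2+\operatorname{tr}\Sigma/s^2 .$$

The readout kernel is $K_\ell(y,y')=\exp(-|y-y'|^2/2\ell^2)$, and $\|\cdot\|_\ell$ is the norm of its reproducing kernel Hilbert space (RKHS). Given $m$ outputs $y_i$ with parity labels $o_i$, the GP posterior mean is
$$\hat f=\arg\min_f\ \sum_{i=1}^m(f(y_i)-o_i)^2+\gamma\|f\|_\ell^2 .$$
Here $\gamma$ is the ratio of the likelihood variance to the prior variance. For $\gamma=0$, $\hat f$ is the minimum-norm interpolant. Comparing objective values gives
$$\gamma\|\hat f\|_\ell^2\le m,\qquad \|\hat f\|_\ell\le\|f\|_\ell\ \text{ for every interpolant } f. \tag{1}$$

**Definition 1.** The risk of $f$ is $R_\tau(f)=\mathbb E(f(y)-\chi_\tau(u))^2$, computed on a fresh history. Length $\tau$ is *learned* if $R_\tau(\hat f)\le1/2$.

The zero predictor has risk 1.

### B. Concatenated oscillators

HqW consists of $d$ independent blocks of $n_c$ oscillators. As in the limit kernel of [1], we drop the feedthrough term. Up to sign, a normalised block has impulse response
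$$h(t)=\frac1{\sqrt{n_c}}\sum_{i=1}^{n_c}a_ie^{-a_it/2}\cos(\omega_it+\varphi_i),$$
and $H_{jn}=d^{-1/2}\int_{n-1}^nh_j(t)\,dt$. The oscillators are drawn independently. Each $a_i$ is uniform on an interval, $\omega_i$ is Cauchy with scale $a_i/2$, and $\varphi_i$ is an independent von Mises phase. For uniform phases,
$$\mathbb E\,h(t)h(t')=\tfrac12\,\mathbb E\big[a^2e^{-a\max(t,t')}\big]. \tag{2}$$
This is the quantum version [1, Theorem 2] of the tuned-correlated kernel [5]. The *limit kernel* is obtained by replacing $\Sigma$ with the covariance matrix of the sequence $\big(\int_{n-1}^nh\big)_n$.

**Definition 2.** Let $S$ shift a history one step into the past, inserting a zero. For $\Lambda\ge1$, a network is *$\Lambda$-dissipative* if $|HS^jv|^2\le\Lambda|Hv|^2$ for all $j\ge0$ and all finitely supported $v$.

**Proposition 1.** The following networks are $\Lambda$-dissipative.

1. A state readout $H_n=A^{n-1}B$ with $\sup_{j\ge0}\|A^j\|^2\le\Lambda$.
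2. The limit kernel of concatenated oscillators, for any law of $(a,\omega)$ that is symmetric in $\omega$ and has $a$ in a compact subset of $(0,\infty)$. Uniform phases give $\Lambda=1$. The von Mises phases of [1] give $\Lambda=(1-r_1^2)^{-1}$, where $r_1=|\mathbb Ee^{i\varphi}|$.

### C. Alignment with parity

For independent copies $(u,y)$ and $(u',y')$, define the kernel-target alignment [12] and its supremum over lengthscales:
$$A_\tau(\ell)=\mathbb E\big[\chi_\tau(u)\chi_\tau(u')K_\ell(y,y')\big],\qquad A_\tau^*=\sup_{\ell>0}A_\tau(\ell).$$

**Lemma 1.** If $R_\tau(f)\le1/2$, then $\|f\|_\ell^2A_\tau(\ell)\ge1/16$. Moreover, for $h\sim N(0,\Sigma/\ell^2)$ and $g=2h/\pi$,
$$A_\tau(\ell)\le\mathbb E\prod_{n\le\tau}\sin^2h_n\prod_{n>\tau}\cos^2h_n\le\mathbb E\,e^{-2D_\tau(g)}, \tag{3}$$
where $D_\tau(g)=\sum_n\operatorname{dist}\big(g_n,\ \mathbf 1_{n\le\tau}+2\mathbb Z\big)^2$.

**Remark 1.** For an ideal delay line, $\Sigma$ is diagonal, so the $h_n$ are independent. Since $\mathbb E\sin^2h_n\le1/2$, we get $A^*_\tau\le2^{-\tau}$. By (1), learning length $\tau$ then requires $m/\gamma\ge2^\tau/16$.

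## III. Main results

We first show that HqW improves on the exponential cost of the delay line. We then show that its exponent is optimal.

### A. An upper bound for concatenated oscillators

With $v=\frac\pi2\mathbf 1_{n\le\tau}$, we have $\chi_\tau(u)=i^{-\tau}e^{iv\cdot u}$. The following lemma bounds the cost of approximating such an exponential.

**Lemma 2.** Let $x$ be a sequence of independent variables, each a uniform sign or a standard Gaussian. Let $z=Tx$ with $T$ Hilbert–Schmidt, let $G=T^\top T$, and let $P_\lambda$ be the spectral projection of $G$ on $[0,\lambda]$. Suppose that $N\ge1$, $0<\lambda_0\le1/16$ and $v\in\ell^2$ satisfy
$$\operatorname{tr}\min(G,\lambda)\le N\sqrt\lambda,\qquad |P_\lambda v|^2\le N\sqrt\lambda\qquad\text{for all }\lambda\ge\lambda_0. \tag{4}$$
Then for each $0<\delta<1$ there is a complex-valued $f$ in the RKHS of $K_1$ with
$$\|f\|_{1}\le e^{CN}\delta^{-C},\qquad \big\|f(z)-e^{iv\cdot x}\big\|_{L^2}\le\delta+2\big(N\sqrt{\lambda_0}\big)^{1/2}.$$

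For the kernel (2), condition (4) holds with $N$ of order $\sqrt M$.

**Theorem 1.** Let $M\ge2$ and $0<\varepsilon<1/2$. Consider HqW with $a_i\sim\mathrm{Unif}[1/M,2/M]$, uniform phases, any $n_c\ge1$, and white noise. Assume that
$$d\ge(M/\varepsilon)^C,\qquad ds^2\le(\varepsilon/M)^C,\qquad m\ge e^{C\sqrt M}\varepsilon^{-C}.$$
Train on $m$ consecutive samples of one stationary stream, with $\ell=1/M$. Then there is $\gamma>0$, depending only on $m,M,\varepsilon$, such that
$$\mathbb E\,R_\tau(\hat f)\le\varepsilon\qquad\text{for every }\tau\le M .$$
The expectation is over the network and the training data. The same conclusion holds for the limit kernel.

**Remark 2.** The exponent has a heuristic reading in (3). For HqW, $g$ resembles a Brownian path, say with variance $w$ per step. Keeping it near the integers for $M$ steps has probability about $e^{-M\sqrt w}$. Making it cross a unit gap near $\tau$ has probability about $e^{-1/\sqrt w}$. The two costs balance at $w=1/M$.

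### B. A lower bound for all linear networks

In (3), the path $g$ only has to approach a step function modulo 2. A network could therefore try to exploit large gains and aliasing. The next lemma rules this out. For a covariance matrix $\Gamma$, write $\|v\|_\Gamma^2=v^\top\Gamma^+v$ on the range of $\Gamma$, and $\|v\|_\Gamma=\infty$ elsewhere.

**Lemma 3.** Let $k\ge4$, $\Lambda\ge1$, $r=1/(300\sqrt\Lambda)$ and $X\sim N(0,\Gamma)$ in $\mathbb R^k$. Suppose there are vectors $v_1,\dots,v_k$ and linearly independent $z_1,\dots,z_k\in\mathbb Z^k$ with $\|v_j\|_\Gamma^2\le\Lambda k$ and $|v_j-z_j|\le r$. Then
$$\mathbb P\big(\operatorname{dist}(X,\mathbb Z^k)\le r\big)\le e^{-k}.$$

**Theorem 2.** Consider any network, with any noise independent of the input.

1. For each integer $k\ge4$, at most $Ck^2$ lengths $\tau$ satisfy $A_\tau^*>3e^{-k}$.
2. If the network is $\Lambda$-dissipative, then $A_\tau^*\le Ce^{-c\sqrt{\tau/\Lambda}}$ for every $\tau$.

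Together with (1) and Lemma 1, this gives the following.

**Corollary 1.** Fix a network, a training set of size $m$ and $\gamma_0>0$. Allow $\ell>0$ and $\gamma\ge\gamma_0$ to be chosen separately for each length. Then at most $C\log^2(2+m/\gamma_0)$ lengths are learned. If the network is $\Lambda$-dissipative, learning length $\tau$ requires
$$m/\gamma_0\ge c\,e^{c\sqrt{\tau/\Lambda}} .$$

By Proposition 1, changing the law of the decay rates and frequencies cannot improve the exponent of the HqW limit kernel, even for one known length.

**Remark 3.** Alignment is linear in the kernel. Theorem 2 and Corollary 1 therefore extend to all probability mixtures of the $K_\ell$, such as the Matérn and rational quadratic kernels.

### C. Removing the regularisation

Corollary 1 is empty as $\gamma_0\to0$. This limit matters, because parity labels are noiseless. However, measurement noise separates the training outputs, and this controls the norm of the interpolant.

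**Lemma 4.** Let the noise be white with $s=1$, and let $m\ge16$. Put $b=\lceil\sqrt{\log m}\,\rceil$ and $p=\lceil\log m/\log(b+1)\rceil$, and assume $d\ge bp$. Fix any $m$ training histories. With probability at least $1-1/m$, for all $\ell>0$ and all labels in $[-1,1]$, there is an interpolant of norm at most $m^C\max(1,\ell)^p$.

**Theorem 3.** Consider any network with finitely many outputs and white noise of level $s>0$. Fix any $m\ge16$ training histories, and put
$$Q=\Big(1+\frac{\log\rho}{\log\log m}\Big)\log m .$$
With probability at least $1-1/m$ over the training noise, the following hold.

1. At most $CQ^2$ lengths are learned by some choice of $\ell>0$ and $\gamma\ge0$.
2. If the network is $\Lambda$-dissipative, each of these lengths is at most $C\Lambda Q^2$.

The hyperparameters may depend on the length and on the data in any way. In particular, the theorem covers their selection by marginal likelihood, as in [1].

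**Corollary 2.** Let $\beta$ exceed a suitable absolute constant. Consider networks with white noise and $\rho\le M^\beta$, trained on $m$ consecutive samples, with hyperparameters chosen freely for each length. Let $m^*(M)$ be the least $m\ge16$ for which one such network learns more than half of the lengths $1,\dots,M$ with probability at least $1/2$. Then, for all large $M$,
$$c_\beta\sqrt M\le\log m^*(M)\le C\sqrt M ,$$
where $c_\beta>0$ depends only on $\beta$. The upper bound is attained by an HqW network.

## IV. Connection to previous work

Bengio, Delalleau and Le Roux [6] proved that Gaussian kernel machines need exponentially many examples for parity. Simon et al. [7] extended this to kernel regression with rotation-invariant kernels. Both results apply the kernel to the raw bits, which corresponds to the delay line of Remark 1. Theorem 1 shows that their conclusion fails after random oscillator filtering. Theorems 2 and 3 give the bound that survives arbitrary linear preprocessing.

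Lower bounds valid for all kernels rest on the dimension of the target class [8]. There are only $M$ targets here, so such arguments cannot give more than $M$. Indeed, no superpolynomial bound holds for all readouts. Take as outputs the running sums $y_\tau=u_1+\dots+u_\tau$, and use the additive kernel $M^{-1}\sum_{\tau\le M}e^{-(y_\tau-y_\tau')^2/2}$. The values of $y_\tau$ are spaced by 2, so their one-dimensional Gram matrix has eigenvalues above $1/2$. Each $\chi_\tau$ thus has squared norm at most $2M(\tau+1)$. The obstruction comes from combining a linear network with a radial readout.

Barbosa et al. [9] observed numerically that parity is exponentially costly for serial-input reservoirs. They removed this cost by feeding in the sum of exactly the relevant bits. Such a design serves one length, and Theorem 2 limits how many lengths one network can serve. Recent analyses of kernel readouts for quantum reservoirs [10, 11] provide sufficient conditions for learning. We know of no earlier matching bounds for the deep kernel of [1].

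Our proofs use several established tools. These are random Fourier features [13], the Fock-space description of the Gaussian RKHS [14, 15], and a three-circles argument. We also use Cameron–Martin shifts, as in small-ball theory [16], and an elementary form of polynomial anti-concentration [17].

## V. Conclusions

We have determined, up to the constant in the exponent, the sample complexity of parity for qWiener architectures with a squared-exponential readout, under the assumptions of Corollary 2. The random oscillator network of [1] attains the optimal exponent $\sqrt M$. Asymptotically, it outperforms the ideal delay line, although the Padé approximation of that line was better in the short-parity experiment of [1].

The results have several limits. The constants are not optimised, so the bounds say nothing about lengths as short as those tested in [1]. Theorem 1 uses prescribed hyperparameters. The lower bounds concern the mean-square error of the posterior mean, and not the accuracy of its sign. They do not cover polynomial readouts, or exact interpolation without measurement noise. These cases are left for future work.

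## Appendix: Proofs

### Proof of Proposition 1

In the first case, $HS^j=A^jH$.

In the second, view $v$ as a step function. For one oscillator, put $X+iY=a\int v(t)e^{(-a/2+i\omega)t}dt$. Its response to $v$ is $X\cos\varphi-Y\sin\varphi$.

The phases of [1] have mean direction $\pi/4$, so $\mathbb E\cos^2\varphi=1/2$. Symmetry in $\omega$ gives $\mathbb EY=\mathbb EXY=0$. The second moment of the response is therefore $q(v)=\frac12\mathbb E(X^2+Y^2)$, and its squared mean is $\frac12r_1^2(\mathbb EX)^2\le r_1^2q(v)$. Hence
$$(1-r_1^2)\,q(v)\le v^\top\Sigma v\le q(v).$$
A shift by $j$ multiplies $X^2+Y^2$ by $e^{-aj}$, so $q(S^jv)\le q(v)$. ∎

### Proof of Lemma 1

We have $R_\tau(f)\ge1-2\,\mathbb E[\chi_\tau f]$. By the reproducing property, $|\mathbb E[\chi_\tau f]|\le\|f\|_\ell\sqrt{A_\tau(\ell)}$. This proves the first claim.

Next, $K_\ell(y,y')=\mathbb E\,e^{i\xi\cdot(y-y')}$ for $\xi\sim N(0,\ell^{-2}I)$. With $h=H^\top\xi$,
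$$A_\tau(\ell)=\mathbb E_\xi\Big[\big|\mathbb E_u\chi_\tau(u)e^{ih\cdot u}\big|^2\,\big|\mathbb E_\nu e^{i\xi\cdot\nu}\big|^2\Big].$$
For a limit kernel, draw $h\sim N(0,\Sigma/\ell^2)$ directly. The noise factor is at most 1, and the expectation over $u$ factorises. This gives the first inequality in (3). The second follows from $\cos^2x\le e^{-\operatorname{dist}(x,\pi\mathbb Z)^2}$ and $\pi^2/4>2$. ∎

### Proof of Lemma 2

Let $(\sigma_j,e_j)$ be the finitely many eigenpairs of $G$ with $\sigma_j>\lambda_0$. Put $\xi_j=e_j\cdot x$ and $v_j=e_j\cdot v$. In suitable orthonormal coordinates, $z_j=\sqrt{\sigma_j}\,\xi_j$. Call the remaining component $z_\perp$.

Divide these indices into the bands $B_0=\{\sigma_j>1/16\}$ and $B_n=\{4^{-n-2}<\sigma_j\le4^{-n-1}\}$ for $n\ge1$. By (4), $\#\{\sigma_j>\lambda\}\le N/\sqrt\lambda$ for $\lambda\ge\lambda_0$. Summing over dyadic ranges of eigenvalues gives
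$$|B_0|+\sum_{B_0}\Big(\log(16\sigma_j)+\frac{v_j^2}{\sigma_j}\Big)\le CN. \tag{5}$$
For $n\ge1$, (4) gives directly
$$|B_n|+\sum_{B_n}\frac{v_j^2}{\sigma_j}\le CN2^n,\qquad\sum_{B_n}(\sigma_j+v_j^2)\le CN2^{-n}. \tag{6}$$

For $\zeta\in\mathbb C$, define
$$F_\zeta(z)=e^{-|z_\perp|^2/2}\prod_j\exp\big(-c_jz_j^2/2+i\beta_jz_j\big),$$
where
$$(c_j,\beta_j)=\Big(\frac{1-\zeta}{16\sigma_j},\ \frac{v_j}{\sqrt{\sigma_j}}\Big)\ \text{ on }B_0,\qquad (c_j,\beta_j)=\Big(1-\zeta^n,\ \frac{\zeta^nv_j}{\sqrt{\sigma_j}}\Big)\ \text{ on }B_n .$$

*Value at $\zeta=1$.* We have $F_1=e^{-|z_\perp|^2/2}e^{i\sum_jv_j\xi_j}$, so
$$\|F_1-e^{iv\cdot x}\|_{L^2}\le(\mathbb E|z_\perp|^2)^{1/2}+|P_{\lambda_0}v|\le2(N\sqrt{\lambda_0})^{1/2}.$$

*RKHS norm on $|\zeta|=1/2$.* The functions $e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS [14]. Norms therefore multiply across coordinates. In one variable,
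$$\|e^{-z^2/2}\phi\|_1^2=\pi^{-1}\int_{\mathbb C}|\phi(w)|^2e^{-|w|^2}\,dA(w)$$
for entire $\phi$ [15]. With $t=1-c_j$ and $|t|<1$, a Gaussian integral shows that the $j$-th factor of $F_\zeta$ has squared norm
$$(1-|t|^2)^{-1/2}\exp\frac{|\beta_j|^2-\operatorname{Re}(\bar t\beta_j^2)}{1-|t|^2}.$$

On $B_0$, put $\theta=1/(16\sigma_j)<1$. Then $1-|t|^2\ge\theta(1-|\zeta|^2)=3\theta/4$. Since $\beta_j$ is real, the numerator is $\beta_j^2\operatorname{Re}c_j\le3\theta\beta_j^2/2$. The squared norm is at most $(4/(3\theta))^{1/2}e^{2v_j^2/\sigma_j}$.

On $B_n$, $|t|=2^{-n}$, and the squared norm is at most $\exp\big(4^{-n}(1+2v_j^2/\sigma_j)\big)$. By (5) and (6), $\|F_\zeta\|_1\le e^{CN}$.

*$L^2$ norm on $|\zeta|=5/4$.* Put $q_j=1/16$ on $B_0$ and $q_j=(5/4)^n\sigma_j$ on $B_n$, so that $q_j\le1/8$. Then
$$|F_\zeta|^2\le\exp\Big(\sum_jq_j\xi_j^2+2\eta\cdot x\Big),\qquad \eta=-\sum_{n\ge1}\sum_{j\in B_n}\operatorname{Im}(\zeta^n)\,v_je_j .$$
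By (5) and (6), $\sum_jq_j\le CN$ and $|\eta|^2\le CN\sum_n(25/32)^n\le CN$.

For every $\alpha\in\ell^2$, we have $\mathbb Ee^{\alpha\cdot x}\le e^{|\alpha|^2/2}$. Linearising the squares with independent standard Gaussians gives
$$\mathbb E\,e^{2\sum_jq_j\xi_j^2}\le\prod_j(1-4q_j)^{-1/2}\le e^{CN}.$$
By Cauchy–Schwarz, $\|F_\zeta\|_{L^2}\le e^{CN}$.

*Truncation.* For each $z$, $F_\zeta(z)=\sum_{p\ge0}\zeta^p\Phi_p(z)$ is entire in $\zeta$. Cauchy's formula on the two circles gives
$$\|\Phi_p\|_1\le2^pe^{CN},\qquad\|\Phi_p\|_{L^2}\le(4/5)^pe^{CN}.$$
Let $f=\sum_{p\le p_0}\Phi_p$, with $p_0=\lceil C'(N+\log(1/\delta))\rceil$ and $C'$ a large constant. Then $\|f-F_1\|_{L^2}\le\delta$, and $\|f\|_1$ satisfies the stated bound. ∎

### Proof of Theorem 1

We rescale the outputs by $1/\ell=M$, so that the lengthscale becomes 1. In this proof, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ are the trace and Hilbert–Schmidt norms.

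*Step 1: the limit kernel.* By (2), $\bar\Sigma=M^2\,\mathbb E\Sigma$ equals $U^*U$, where
$$U:\ell^2\to L^2(w\,dr),\qquad(Uv)(r)=\int_0^rv(t)\,dt,\qquad w(r)=\tfrac12M^2\,\mathbb E[a^3e^{-ar}].$$
Here $v$ is viewed as a step function. We have
$$\frac{e^{-2r/M}}{2M}\le w(r)\le\frac{4e^{-r/M}}M,\qquad\bar\Sigma_{nn}\le4e^{-(n-1)/M}. \tag{7}$$

For an integer $q\ge1$, put $r_j=-2M\log(1-j/q)$, with $r_q=\infty$. Define $(U'v)(r)=(Uv)(r_j)$ for $r_j\le r<r_{j+1}$. Then $U'$ has rank at most $q-1$.

With $x=e^{-r/2M}$, we have $r-r_j\le2M/(qx)$ on this interval. Hence
$$\|U-U'\|_{\rm HS}^2\le\sum_j\int_{r_j}^{r_{j+1}}w(r)(r-r_j)\,dr\le\int_0^1\frac{4x^2}M\cdot\frac{2M}{qx}\cdot\frac{2M}x\,dx=\frac{16M}q .$$
Taking $q=\lceil4\sqrt{M/\lambda}\,\rceil$ gives, for all $\lambda>0$,
$$\operatorname{tr}\min(\bar\Sigma,\lambda)\le\lambda(q-1)+16M/q\le8\sqrt{M\lambda}. \tag{8}$$

Write $\mathbf 1_\tau$ for the sequence $\mathbf 1_{n\le\tau}$. For $\tau\le M$ and real $0<L\le M$, let $b=\mathbf 1_{[\tau,\tau+L]}/(Lw)$. Then $U^*b$ is the orthogonal projection on step functions of a ramp that falls from 1 to 0 over $[\tau,\tau+L]$. With (7), this gives
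$$|U^*b-\mathbf 1_\tau|^2\le L,\qquad\|b\|^2\le2e^4M/L. \tag{9}$$

*Step 2: the finite noisy network.* Put $x=(u,\nu/s)$ and $T=(MH,\ MsI)$, omitting the second block if $s=0$. Let $G=T^\top T$, and pad $\bar\Sigma$ and $\mathbf 1_\tau$ with zeros.

The matrix $M^2\Sigma$ is the average of $d$ independent copies of $gg^\top$, where $g_n=M\int_{n-1}^nh$. Each $g_n$ is $n_c^{-1/2}$ times a sum of independent centred terms bounded by $2e^{-(n-1)/2M}$. Thus $\mathbb Eg_n^4\le48e^{-2(n-1)/M}$.

With $J=\operatorname{diag}(1,2,3,\dots)$, we obtain
$$\mathbb E\|M^2\Sigma-\bar\Sigma\|_{\rm tr}\le\|J^{-1}\|_{\rm HS}\,\mathbb E\|J(M^2\Sigma-\bar\Sigma)\|_{\rm HS}\le C\big(\mathbb E|Jg|^4/d\big)^{1/2}\le CM^3/\sqrt d .$$
The blocks of $G$ involving the noise add at most $CM^{3/2}\sqrt{ds^2}+M^2ds^2$ to the expected trace norm.

Set $N=C_1\sqrt M$, with $C_1$ a large constant, and $\lambda_0=(\varepsilon/64N)^2$. By Markov's inequality and the assumptions on $d$ and $s$, the event $\|G-\bar\Sigma\|_{\rm tr}\le\lambda_0$ has probability at least $1-\varepsilon/4$. For the limit kernel, $G=\bar\Sigma$.

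We verify (4) on this event, for $\lambda\ge\lambda_0$. The ordered eigenvalues of $G$ and $\bar\Sigma$ differ by at most $\lambda_0$ in $\ell^1$. So (8) gives $\operatorname{tr}\min(G,\lambda)\le9\sqrt{M\lambda}$.

Also $\|P_\lambda\bar\Sigma P_\lambda\|\le2\lambda$. For $\lambda\le M$, apply (9) with $L=\sqrt{M\lambda}$:
$$|P_\lambda\mathbf 1_\tau|\le\sqrt L+\sqrt{2\lambda}\,\|b\|\le C(M\lambda)^{1/4}.$$
For $\lambda>M$, the same bound follows from $|\mathbf 1_\tau|^2\le M$.

Apply Lemma 2 with $v=\frac\pi2\mathbf 1_\tau$ and $\delta=\sqrt\varepsilon/4$. Multiplying by $i^{-\tau}$ and taking the real part gives $f^*$ with
$$R_\tau(f^*)\le\varepsilon/4,\qquad\|f^*\|_1\le B:=e^{C\sqrt M}\varepsilon^{-C}.$$
Off the event, put $f^*=0$. Then $f^*$ is independent of the training data, and $\mathbb ER_\tau(f^*)\le\varepsilon/2$.

*Step 3: estimation.* Take $\gamma=m\varepsilon/(4B^2)$, and let $\hat R$ be the empirical risk. Then $\hat R(\hat f)\le\hat R(f^*)+\varepsilon/4$, and $\|\hat f\|_1^2\le4B^2/\varepsilon$ by (1).

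Let $z_t=My_t$ and $\psi_t=(K_1(z_t,\cdot),-o_t)$. The loss of $f$ at time $t$ is $\langle(f,1),\psi_t\rangle^2$. Consequently,
$$R_\tau(\hat f)-\hat R(\hat f)\le(1+4B^2/\varepsilon)\|W\|_{\rm HS},\qquad W=\frac1m\sum_t\psi_t\otimes\psi_t-\mathbb E[\psi_0\otimes\psi_0\mid H].$$

For $j\ge1$, obtain $z_j'$ and $\psi_j'$ by resampling all inputs up to time 0. Given $H$, $\psi_j'$ is independent of $\psi_0$. The lag-$j$ covariance in the expansion of $\mathbb E\|W\|_{\rm HS}^2$ is therefore
$$\kappa_j=\mathbb E\big[\langle\psi_0,\psi_j\rangle^2-\langle\psi_0,\psi_j'\rangle^2\big].$$
At every lag, including 0, the covariance is at most 4 in modulus. For $j\ge M$, resampling leaves the label unchanged. Since $K_1$ is 1-Lipschitz in each argument, (7) gives
$$|\kappa_j|\le4\,\mathbb E|z_j-z_j'|\le4\Big(2\sum_{n>j}\bar\Sigma_{nn}\Big)^{1/2}\le C\sqrt M\,e^{-j/2M}.$$
Thus $\mathbb E\|W\|_{\rm HS}^2\le CM^{3/2}/m$. For $m\ge CM^{3/2}B^4\varepsilon^{-4}$, we conclude that $\mathbb ER_\tau(\hat f)\le\varepsilon/2+\varepsilon/4+\varepsilon/4$. ∎

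### Proof of Lemma 3

Let $V$ and $Z$ have columns $v_j$ and $z_j$. Let $E_r$ be the closed $r$-neighbourhood of $\mathbb Z^k$, and let $p=\mathbb P(X\in E_r)$. Draw $t$ uniformly from $[-\delta,\delta]^k$, independently of $X$, where $\delta=(\Lambda k)^{-1/2}\le1/2$. Then
$$\mathbb E\|Vt\|_\Gamma^2\le k/3,\qquad\mathbb E|(V-Z)t|^2\le r^2/3 .$$
With probability at least $1/3$, both $\|Vt\|_\Gamma^2\le k$ and $|(V-Z)t|\le r$.

For such $t$, apply Cauchy–Schwarz to the likelihood ratio between $X$ and $X+Vt$:
$$p^2\le e^{\|Vt\|_\Gamma^2}\,\mathbb P_X(X+Vt\in E_r)\le e^k\,\mathbb P_X(X+Zt\in E_{2r}).$$

A nonsingular integer matrix preserves Haar measure on $\mathbb R^k/\mathbb Z^k$. The set $E_{2r}$ has Haar measure at most $(2r)^k(2\pi e/k)^{k/2}$, which bounds the volume of a ball of radius $2r$. For each fixed $X$, it follows that
$$\mathbb P_t(X+Zt\in E_{2r})\le(2\delta)^{-k}(2r)^k(2\pi e/k)^{k/2}=\big(r\sqrt{2\pi e\Lambda}\big)^k .$$
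Averaging gives $p^2\le3\big(e\sqrt{2\pi e}/300\big)^k\le3(0.04)^k\le e^{-2k}$. ∎

### Proof of Theorem 2

We use two elementary facts.

**(F1)** If $X\sim N(0,\Gamma)$ has dimension at most $2k$, any set of probability greater than $e^{-k}$ contains a point with $\|v\|_\Gamma^2\le7k$. Indeed, $\mathbb Ee^{\|X\|_\Gamma^2/3}\le3^k$ and $3^ke^{-7k/3}\le e^{-k}$.

**(F2)** Passing to a subset of coordinates, with its marginal covariance, does not increase this norm. If $\Gamma'\preceq\Lambda\Gamma$, then $\|v\|_\Gamma^2\le\Lambda\|v\|_{\Gamma'}^2$.

*Part 1.* Put $r=1/(300\sqrt7)$ and $L=\lceil8k/r^2\rceil$. Suppose that $2kL$ lengths have $A_\tau^*>3e^{-k}$. Taking every $L$-th one gives $\tau_1<\dots<\tau_{2k}$, with $\tau_1\ge L$ and all gaps at least $L$.

Choose $\ell_j$ with $A_{\tau_j}(\ell_j)>3e^{-k}$, and let $\mathbb P_j$ be the law of $g$ at that lengthscale. By (3),
$$\mathbb P_j(D_{\tau_j}\le k/2)>2e^{-k}.$$
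Let $\mathbb Q_j$ be $\mathbb P_j$ conditioned on this event.

For an offset $a\in\{0,\dots,L-1\}$, define
$$X^a_i=g_{\tau_i-a}-g_{\tau_i-a+L}\quad(1\le i\le2k),\qquad\Delta_j^a=\operatorname{dist}\big(X^a,\ e_j+2\mathbb Z^{2k}\big),$$
where $e_j$ is the $j$-th unit vector. Applying these differences to $\mathbf 1_{n\le\tau_j}$ gives exactly $e_j$. As $(i,a)$ varies, each $g_n$ is used at most twice. Hence, $\mathbb Q_j$-almost surely,
$$\sum_a(\Delta_j^a)^2\le4D_{\tau_j}\le2k\le Lr^2/4 .$$

For some $a$, the average over $j$ of $\mathbb E_{\mathbb Q_j}(\Delta_j^a)^2$ is thus at most $r^2/4$. There is then a set $I$ of $k$ indices for which this expectation is at most $r^2/2$. By Markov's inequality, $\mathbb Q_j(\Delta_j^a\le r)\ge1/2$ for $j\in I$.

Let $X$ be the restriction of $X^a$ to $I$. We have shown that
$$\mathbb P_j\big(\operatorname{dist}(X,\ e_j+2\mathbb Z^I)\le r\big)>e^{-k}\qquad(j\in I). \tag{10}$$
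By (F1), there are $v_j$ within $r$ of some $z_j\in e_j+2\mathbb Z^I$, with squared norm at most $7k$ for the covariance of $X$ under $\mathbb P_j$. The matrix of the $z_j$ has odd determinant, so they are linearly independent.

Let $j_*\in I$ have the smallest lengthscale, and hence the largest covariance. By (F2), every $v_j$ has squared norm at most $7k$ for this covariance. Lemma 3 with $\Lambda=7$ now contradicts (10) for $j=j_*$. Thus there are fewer than $2kL\le Ck^2$ such lengths.

*Part 2.* Fix $\ell$. Put $k=\lfloor\sqrt{\tau/\Lambda}\rfloor$; we may assume $k\ge4$, since $A_\tau\le1$. Put $L=\lfloor\tau/k\rfloor\ge\Lambda k/2$ and $r=1/(300\sqrt{7\Lambda})$. For $0\le a<L$, define
$$Y_i^a=g_{\tau-a+iL}-g_{\tau-a+(i+1)L}\quad(|i|<k),\qquad\Delta^a=\operatorname{dist}\big(Y^a,\ e_0+2\mathbb Z^{2k-1}\big).$$
All indices of $g$ are positive because $kL\le\tau$. As before, $\sum_a(\Delta^a)^2\le4D_\tau$. By (3) and Hölder's inequality,
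$$A_\tau(\ell)\le\max_a\mathbb E\,e^{-L(\Delta^a)^2/2}\le\max_a\mathbb P(\Delta^a\le r)+e^{-Lr^2/2}.$$
Since $Lr^2\ge ck$, it suffices to prove $\mathbb P(\Delta^a\le r)\le e^{-k}$.

Suppose this fails for some $a$. By (F1), there is a point $v$ within $r$ of some $z\in e_0+2\mathbb Z^{2k-1}$, with squared norm at most $7k$ for the covariance of $Y^a$.

Consider the windows $W_j=(Y^a_{j-k+1},\dots,Y^a_j)$ for $0\le j<k$. The window $W_j$ is $W_0$ shifted $jL$ steps into the past, so dissipativity gives $\operatorname{Cov}W_j\preceq\Lambda\operatorname{Cov}W_0$. By (F2), all $k$ windows of $v$ have squared norm at most $7\Lambda k$ for $\operatorname{Cov}W_0$.

Modulo 2, the windows of $z$ are the $k$ distinct unit vectors, so they are linearly independent. Lemma 3, with $7\Lambda$ in place of $\Lambda$, gives $\mathbb P(\operatorname{dist}(W_0,\mathbb Z^k)\le r)\le e^{-k}$. This event contains $\{\Delta^a\le r\}$, which is a contradiction. ∎

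### Proof of Corollary 1

By (1) and Lemma 1, a learned length has $A_\tau^*\ge\gamma_0/(16m)$. Apply part 1 of Theorem 2 with $k=\max(4,\lceil\log(49m/\gamma_0)\rceil)$. The second claim follows from part 2. ∎

### Proof of Lemma 4

Split the first $bp$ output coordinates into $p$ blocks of size $b$. Let $\mathcal P$ be the space of polynomials in these coordinates that are affine in each block. Its dimension $(b+1)^p$ lies between $m$ and $m^2$.

For a standard Gaussian vector $\nu$,
$$\mathbb E|\alpha_0+\alpha\cdot\nu|^{-1/2}\le C\max(|\alpha_0|,|\alpha|)^{-1/2}.$$
Indeed, after dividing by this maximum, the variable has a uniformly bounded density on $[-1/2,1/2]$. Now let $P\in\mathcal P$ have largest coefficient of modulus 1. Integrate one block at a time, each time retaining the term that contains this coefficient. This gives
$$\mathbb E|P(\nu)|^{-1/2}\le C^p\le m^C. \tag{11}$$

Write $y_i=x_i+\nu_i$, where $x_i$ is the noiseless output. Fix $i$ and condition on all $\nu_j$ with $j\ne i$. Since $\dim\mathcal P\ge m$, we can choose $P\in\mathcal P$, normalised as above, with $P(y_j-x_i)=0$ for all $j\ne i$. This choice does not depend on $\nu_i$.

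The polynomial $P_i(z)=P(\nu_i+z)/P(\nu_i)$ satisfies $P_i(y_j-y_i)=\delta_{ij}$. The absolute values of the coefficients of $P(\nu_i+z)$ sum to at most
$$\prod_{\text{blocks}}\Big(1+\sum_{n\in\text{block}}(1+|\nu_{in}|)\Big),$$
whose mean is at most $(1+2b)^p\le m^C$. Combine this with (11), Markov's inequality and a union bound. With probability at least $1-1/m$, every $P_i$ has coefficients of total modulus at most $m^C$. This event does not involve $\ell$.

For a multilinear monomial of degree $q\le p$, the function $K_\ell(y,y_i)(y-y_i)^\alpha$ has norm $\ell^q$. So $\sum_io_iK_\ell(y,y_i)P_i(y-y_i)$ is an interpolant with the required norm. ∎

### Proof of Theorem 3

Rescale so that $s=1$, and take $b$ and $p$ from Lemma 4. Note that $p\le C\log m/\log\log m$.

*Many outputs: $d\ge bp$.* Work on the event of Lemma 4. If length $\tau$ is learned at lengthscale $\ell$, then (1) and Lemma 1 give
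$$A_\tau(\ell)\ge m^{-C}\max(1,\ell)^{-2p}. \tag{12}$$
Suppose $\tau\ge2p$. By (3), Hölder's inequality, Gaussian moments and the arithmetic–geometric mean inequality,
$$A_\tau(\ell)\le\mathbb E\prod_{n\le2p}h_n^2\le(4p)^{2p}\prod_{n\le2p}\frac{\Sigma_{nn}}{\ell^2}\le\Big(\frac{2\rho}{\ell^2}\Big)^{2p}.$$
Comparing with (12) yields $\max(1,\ell)^{2p}\le m^C(2\rho)^{2p}$. Substituting back gives $A_\tau^*\ge e^{-CQ}$. Both claims now follow from Theorem 2, since the lengths below $2p$ number at most $CQ$.

*Few outputs: $d<bp$.* Here we bound the performance of every readout. The variables $\chi_1,\chi_2,\dots$ are independent uniform signs. With $\mathcal I$ denoting mutual information, the Gaussian entropy bound gives
$$\sum_\tau\mathcal I(\chi_\tau;y)\le\mathcal I(u;y)\le\tfrac d2\log\rho .$$
By Pinsker's inequality, every predictor has risk at least
$$1-\mathbb E\big(\mathbb E[\chi_\tau\mid y]^2\big)\ge1-2\,\mathcal I(\chi_\tau;y).$$
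So at most $2d\log\rho\le CQ^2$ lengths admit risk at most $1/2$.

Finally, suppose that the network is $\Lambda$-dissipative and that length $\tau$ admits such a predictor. For $j<\tau$, we can write $HS^j=A_jH$ with $\|A_j\|^2\le\Lambda$. Consider the less noisy observation $y'=Hu+\Lambda^{-1/2}\nu$. Let $w$ consist of $j$ fresh signs followed by zeros, and form
$$Hw+A_jy'+\nu'',\qquad\nu''\sim N\big(0,\ I-A_jA_j^\top/\Lambda\big).$$
This is distributed as the network's output on the history $w+S^ju$. The parity of length $\tau$ of that history is $\chi_j(w)\chi_{\tau-j}(u)$, with $\chi_0=1$.

Since $w$ is known, each of $\chi_1,\dots,\chi_\tau$ can be predicted from $y'$ with risk at most $1/2$. The information bound applied to $y'$ gives $\tau\le2d\log(\Lambda\rho)\le C\Lambda Q^2$. ∎

### Proof of Corollary 2

For the upper bound, apply Theorem 1 with $\varepsilon=1/16$, $n_c=1$, the smallest permitted $d$ and the largest permitted $s$. Every realisation has $\operatorname{tr}\Sigma\le C/M$, so $\rho\le M^\beta$. The expected fraction of lengths not learned is at most $1/8$. Hence more than half are learned with probability at least $3/4$, and some fixed realisation of the network does at least as well.

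For the lower bound, apply Theorem 3 conditionally on the training inputs. If $\log m\le M^{1/4}$, then $Q\le M^{1/4}(1+\beta\log M)$, so $CQ^2\le M/2$ for large $M$. Otherwise $Q\le(1+4\beta)\log m$, so $CQ^2\le M/2$ whenever $\log m\le c_\beta\sqrt M$. In either case, more than half of the lengths are learned with probability at most $1/m<1/2$. ∎
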